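# Critical batch sizes for importance sampling between partial posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a regular, correctly specified model, the posterior given $n$ observations remains an efficient importance sampling proposal for the posterior given $n+p$ observations when $p/n\to r>0$ (Chopin, 2002). We study this property for independent observations from a distribution that need not belong to the model. Consider analytic models, possibly singular, with a compact convex parameter set and a prior density bounded above and below. We show that the property holds, in probability, if and only if the best-fitting density is unique and a Bernstein exponent $\alpha\in[0,1]$ equals one. When $\alpha<1$ and $p=O(n)$, the relative effective sample size stays away from zero in probability exactly when $p=O(n^{1/(2-\alpha)})$. If several densities fit best, the necessity of this rate is proved under a strict convexity condition. Every rational exponent in $[1/2,1)$ occurs. We also give a finite-sample upper bound for any prior and any model with bounded log-likelihood ratios.

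**Key words:** Bernstein condition, Data tempering, Effective sample size, Importance sampling, Misspecified models, Resolution of singularities, Sequential Monte Carlo.

## 1 Introduction

The particle algorithm of Chopin (2002) reaches a posterior distribution $\pi_N$ through partial posteriors $\pi_n(\theta)=\pi(\theta|y_{1:n})$. Each stage reweights the particles by the likelihood of $p$ new observations, and then moves them, which requires reading all the past data. The cost therefore depends on how large $p$ may be. Theorem 1 of that paper states that the relative variance of the reweighting step stays bounded when $p/n\to r>0$, so that about $\log N$ stages suffice. Its proof is a Laplace expansion, which needs a correctly specified model with a single non-degenerate mode.

Later results of this kind also rely on regularity. See Chopin (2004) for the growth of asymptotic variances, and Chopin et al. (2013) for state-space models. The finite-sample bounds of Marion et al. (2025) and Le Fay et al. (2026) assume that successive targets have bounded $\chi^2$ divergence, and verify this for tempered log-concave distributions. For partial posteriors, Marion et al. (2025) observe logarithmically many stages in a regression example, along with occasional unstable steps. We know of no earlier determination of the admissible batch size outside the regular setting.

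This paper gives one for analytic models on compact convex parameter sets. We obtain a necessary and sufficient condition for Chopin's conclusion, and we find the order of the largest admissible batch when that condition fails. This order lies between $n^{1/2}$ and $n$. Our lower bound requires an additional condition when several densities fit the data equally well. We also prove a finite-sample upper bound in which boundedness of the log-likelihood ratios replaces all smoothness assumptions.

Several ingredients come from earlier work. Resolving the singularities of a likelihood, and dividing the log-likelihood ratio by a monomial, are the methods of Watanabe (2009). Watanabe (2010) showed the role in learning curves of a condition close to $\alpha=1$, and gave an example in which it fails. Berk (1966) and Nagayasu and Watanabe (2020) studied posteriors with several best-fitting densities. The Bernstein condition and the rate $n^{-1/(2-\alpha)}$ are familiar from empirical risk minimization (Tsybakov, 2004; Bartlett and Mendelson, 2006). Our upper bounds use a localized prior (Catoni, 2007) and a leave-one-out argument in the manner of the cavity method (Talagrand, 2011). That argument is also related to Watanabe's identities between generalization gap and posterior variance.

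Throughout, $y_1,y_2,\dots$ are independent with common law $P$. The model has log-densities $\ell_\theta$, $\theta\in\Theta$, from which a term free of $\theta$ may be subtracted, and the prior is a probability measure $\pi$. We write $\mu(g)$ and $\mathrm V_\mu(g)$ for the mean and variance of $g$ under $\mu$. The norm and inner product of $L^2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The symbols $E$ and $\mathrm{pr}$ refer to the observations, and the batch size $p=p_n\ge1$ is deterministic.

Section 2 introduces the measures of efficiency. Section 3 gives the finite-sample bound, Section 4 treats analytic models, and Section 5 contains examples. All proofs are in the appendix.

## 2 Reweighting a partial posterior

### 2.1 Measures of efficiency

Let $w=d\pi_{n+p}/d\pi_n$ be the incremental weight. For a real function $h$ with finite positive variance under $\pi_{n+p}$, put

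$$\rho_{n,p}=\pi_n(w^2),\qquad \tau_{n,p}(h)=\frac{\pi_n[w^2\{h-\pi_{n+p}(h)\}^2]}{\mathrm V_{\pi_{n+p}}(h)}.$$

With $H$ particles, $H/\rho_{n,p}$ is the usual effective sample size, and $\rho_{n,p}-1$ is the $\chi^2$ divergence (Agapiou et al., 2017). The ratio $\tau_{n,p}(h)$ is the quantity in Chopin's theorem. Both are at most $\sup_\theta w$. A bound that is uniform over real $h$ also controls the eigenvalues of the corresponding matrix for vector-valued $h$.

Define the excess risk and the centred log-density by

$$R(\theta)=\sup_{\theta'}P(\ell_{\theta'})-P(\ell_\theta),\qquad X(\theta)=\ell_\theta-P(\ell_\theta).$$

Let $X_i(\theta)$ be the value of $X(\theta)$ at $y_i$, and set

$$S=\sum_{i=1}^nX_i,\qquad U=\sum_{i=n+1}^{n+p}X_i,\qquad x=U-pR.$$

Then $\pi_n\propto e^{S-nR}\pi$ and $w=e^x/\pi_n(e^x)$.

### 2.2 The regular case

Boundedness has to be understood in probability. For a normal mean with unit variance and a flat prior, direct integration gives

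$$\rho_{n,p}=\frac{n+p}{\{n(n+2p)\}^{1/2}}\exp\Big(\frac{p\,z_{n,p}^2}{n+2p}\Big),\qquad \tau_{n,p}(\theta)\ge\frac{\rho_{n,p}}2,$$

where $z_{n,p}$ is the standardized difference of the two sample means. Along $p=n=2^k$, these differences are independent standard normal variables. Both quantities are therefore almost surely unbounded, although they are $O_P(1)$.

**Remark** *Let $m_n$ be the marginal likelihood divided by the likelihood at a true parameter $\theta_0$. Then $\sup w$ is $m_n/m_{n+p}$ times the maximal likelihood ratio of the batch against $\theta_0$. Hence $\sup w=O_P(1)$ for $p=O(n)$ whenever that ratio is tight and $\log m_n=-\lambda\log n+\lambda'\log\log n+O_P(1)$. This covers regular models, and singular ones under the conditions of Watanabe (2009). Our main concern is what happens when these expansions fail.*

## 3 A bound for arbitrary models

In this section $\Theta$ is any measurable space and $\ell_\theta(y)$ is jointly measurable. Define

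$$\Gamma_n(t)=E\log\frac{\pi(e^{tS-nR/2})}{\pi(e^{-nR})}.$$

**Theorem 1** *Suppose that $|\ell_\theta(y)-\ell_{\theta'}(y)|\le B$ for all $\theta,\theta',y$. For every prior, every $P$, every $q>1$ and all $1\le p\le n$,*

$$E\log\pi_n(w^q)\le\{q^2e^{4(q+1)B}+2q\}\,\frac pn\,\Gamma_n(q+2).$$

*In particular, $E\log\rho_{n,p}\le8e^{12B}(p/n)\Gamma_n(4)$.*

The case $q=3$ controls $\tau_{n,p}(h)$. Indeed, by the Cauchy–Schwarz inequality, $\tau_{n,p}(h)^2$ is at most $\pi_n(w^3)$ times the kurtosis of $h$ under $\pi_{n+p}$.

The quantity $\Gamma_n$ is bounded by familiar ones. For every $\epsilon>0$,

$$\Gamma_n(t)\le E\sup_\theta\{tS(\theta)-nR(\theta)/2\}+n\epsilon-\log\pi(R\le\epsilon).$$

Suppose, for instance, that the log-likelihood ratios against a fixed parameter form a pointwise measurable VC-subgraph class of index $\mathcal V$. Then $E\sup|S|\le CB(\mathcal Vn)^{1/2}$ with $C$ universal (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). If also $\pi(R\le\epsilon)\ge e^{-n\epsilon}$ at $\epsilon=(\mathcal V/n)^{1/2}$, we obtain

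$$E\log\rho_{n,p}\le C_B\,p\,(\mathcal V/n)^{1/2}.\tag{1}$$

Under these assumptions, batches of size $(n/\mathcal V)^{1/2}$ are safe however badly the model is misspecified. Section 5.1 shows that the order $p/n^{1/2}$ is attained.

## 4 Analytic models

### 4.1 Conditions

We use the following conditions.

1. The set $\Theta\subset\mathbb R^K$ is compact and convex, with non-empty interior. It is defined within a connected open set $O$ by finitely many analytic inequalities $g_i\ge0$. The prior has a density bounded away from zero and infinity on $\Theta$.

2. The map $\theta\mapsto\ell_\theta$ extends to a real analytic map from $O$ to $L^2(P)$. For each $y$, $\ell_\theta(y)$ is continuous on $\Theta$. The map $X$ is not constant.

Neither identifiability nor a non-singular information matrix is required, and the log-likelihood ratios may be unbounded.

Let $\Theta_0=\{\theta\in\Theta:R(\theta)=0\}$. The elements $\ell_\theta\in L^2(P)$ with $\theta\in\Theta_0$ are called *optimal*, and their number is $J\le\infty$. Put

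$$d(\theta,\theta')=\|X(\theta)-X(\theta')\|,\qquad \sigma(\theta)=\min_{\theta'\in\Theta_0}d(\theta,\theta').$$

If $J<\infty$, the *Bernstein exponent* $\alpha$ is the largest number in $[0,1]$ such that $\sigma^2\le CR^\alpha$ on $\Theta$ for some $C$. We show in the appendix that it exists and is a positive rational number. If $J=\infty$, set $\alpha=0$. In both cases let

$$\gamma=\frac1{2-\alpha}.$$

One lower bound uses a third condition.

3. For each $\theta^*\in\Theta_0$ there is $\phi\in L^2(P)$ such that $\Delta(\theta)=\langle\phi,\ell_{\theta^*}-\ell_\theta\rangle$ has two properties on $\Theta$. It is positive when $\ell_\theta\ne\ell_{\theta^*}$, and it is $o(\|\ell_\theta-\ell_{\theta^*}\|)$ as this norm tends to zero.

This is a strict convexity property of the family of log-densities. It holds in any submodel lying in the interior of a minimal exponential family whose sufficient statistic $t(y)$ has a finite, non-singular covariance matrix under $P$. To see this, choose $\phi$ affine in $t$, with $P(\phi)=1$ and $P(\phi t)$ equal to the mean of $t$ under $\theta^*$. Then $\Delta$ is the Kullback–Leibler divergence, which is locally quadratic in the natural parameter.

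Finally, call $h$ *non-flat* if it is smooth near $\Theta$ and has, at each point of $\Theta$, a non-zero derivative of some positive order. Coordinates and non-constant analytic functions on $O$ are non-flat.

### 4.2 When can the sample grow geometrically?

**Theorem 2** *Assume Conditions 1 and 2.*

*(i) If $J=1$, $\alpha=1$ and $p=O(n)$, then $E\log\sup_\theta w=O(1)$. Hence $\rho_{n,p}$ and $\sup_h\tau_{n,p}(h)$ are $O_P(1)$. Every correctly specified model has $J=1$ and $\alpha=1$.*

*(ii) In every other case, if $p/n\to r>0$ and $h$ is non-flat, there is $c>0$ such that, for all large $n$,*

$$\mathrm{pr}\big[\min\{\rho_{n,p},\tau_{n,p}(h)\}\ge\exp(n^c)\big]\ge c.$$

Within this class of models, Chopin's conclusion thus holds if and only if $J=1$ and $\alpha=1$. When it holds, it holds for all test functions at once.

### 4.3 How large may a batch be otherwise?

**Theorem 3** *Assume Conditions 1 and 2, let $p=O(n)$, and let $h$ be non-flat.*

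*(i) If $\alpha=1$ and $J\ge2$, each of $\rho_{n,p}$ and $\tau_{n,p}(h)$ is $O_P(1)$ if and only if $p=o(n)$.*

*(ii) If $\alpha<1$ and $p=o(n)$, then*

$$\log\rho_{n,p}=O_P(1+p/n^\gamma).$$

*If moreover $p=O(n^\gamma/\log n)$, then $\tau_{n,p}(h)=O_P(1)$.*

*(iii) Suppose that $\alpha<1$, and that either $J=1$ or Condition 3 holds. There are $c,C>0$ such that, for all large $n$,*

$$\mathrm{pr}(\log\rho_{n,p}\ge c\,p/n^\gamma-C)\ge c.$$

*Consequently $\rho_{n,p}=O_P(1)$ if and only if $p=O(n^\gamma)$. Also, $\tau_{n,p}(h)$ is not $O_P(1)$ if $p/(n^\gamma\log n)$ is unbounded.*

The threshold is exact for $\rho_{n,p}$. For $\tau_{n,p}(h)$ with $\alpha<1$, we locate it only up to logarithmic factors.

Here is the idea behind the upper bound. The weights degenerate when the new observations are overfitted. A leave-one-out argument shows that a new observation is overfitted by at most a constant multiple of the amount for an old one. The $n$ old observations together are overfitted by $O(n^{1-\gamma})$, so the batch accounts for $O(p/n^\gamma)$.

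In the setting of (iii), consider a deterministic schedule with $n_t<n_{t+1}\le2n_t$. If $\rho$ is bounded in probability along it, the number of stages before $N$ is at least of order $N^{1-\gamma}$. The schedule $n_{t+1}=n_t+\lceil n_t^\gamma\rceil$ attains this order. With one pass through the past data at each stage, the cost per particle is then of order $N^{2-\gamma}$, against $N$ for a geometric schedule.

## 5 Examples

All priors in this section are uniform.

### 5.1 Curved exponential families

Let the model be $\mathcal N(m(\theta),I_2)$ and let $P=\mathcal N(0,I_2)$. Then $R=(|m|^2-\min|m|^2)/2$ and $d(\theta,\theta')=|m(\theta)-m(\theta')|$. For integers $a>2b\ge2$, take

$$m(\theta)=(1+\theta^a)^{1/2}(\cos\theta^b,\sin\theta^b),\qquad\theta\in[0,1].$$

Here $J=1$, $R=\theta^a/2$ and $\sigma\asymp\theta^b$, so $\gamma=a/(2a-2b)$. Every rational number in $(1/2,1)$ arises in this way.

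The example of Watanabe (2010), restricted to $[-1,1]$, is $m(\theta)=(\theta,(\theta^4-\theta^2+1)^{1/2})$. This model is identifiable and has positive Fisher information, yet its critical batch size is $n^{2/3}$.

Next, fit the von Mises densities proportional to $\exp\{\cos(y-\theta)\}$, $\theta\in[0,2\pi]$, to uniform data on the circle. Then $J=\infty$ and Condition 3 holds, so $\gamma=1/2$. The log-likelihood ratios are bounded, and Theorem 3(iii) matches (1) in $n$ and $p$ once $p/n^{1/2}$ is large.

### 5.2 Factor models and mixtures

Fit the one-factor model $\mathcal N(0,I_K+\theta\theta')$, with $K\ge2$, to data from $\mathcal N(0,vI_K)$. Let $\Theta$ be a centred ball whose squared radius exceeds $v-1$. With $s=1+|\theta|^2$, the function $2R$ equals $\log s+v/s$ up to a constant.

For $v\le1$ we have $J=1$ and $\alpha=1$, so geometric schedules work. This includes the singular case $v=1$. For $v>1$, the set $\Theta_0$ is the sphere $|\theta|^2=v-1$ and Condition 3 holds. The critical batch size then drops to $n^{1/2}$.

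Theorem 2(i) also covers correctly specified binomial mixtures with any number of superfluous components, when the success probabilities range over a compact subinterval of $(0,1)$. For the normal mixtures of Chopin (2002), with fixed bounds on the means and log-variances, Conditions 1 and 2 hold for every non-degenerate $P$ of bounded support.

## 6 Conclusion

For analytic models on compact convex parameter sets, a singular likelihood does not by itself prevent geometric growth of the sample. The obstacles are several best-fitting densities, or an excess risk that is too flat relative to the fluctuations of the log-likelihood. Either can occur only under misspecification.

Our results concern one reweighting step between exact posteriors, for independent observations and deterministic batch sizes. They do not address the mixing of the move step or adaptively chosen batches. Removing the logarithmic gap for $\tau_{n,p}(h)$ remains open.

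## Appendix - Proofs

### A.1 Proof of Theorem 1

For a probability measure $\mu$ and a function $g$, let $\mu_g$ be the probability measure proportional to $e^g\mu$.

**Lemma 4 (Leaving one term out)** *Let $\mu$ be a random probability measure. Let $Y$ be a centred random function with an integrable envelope, and let $\omega\ge\sup Y-\inf Y$. Suppose that $(Y,\omega)$ is independent of $\mu$. Then, for every bounded $g$,*

$$e^{-\omega}\mathrm V_\mu(g)\le\mathrm V_{\mu_Y}(g)\le e^\omega\mathrm V_\mu(g),$$

*and*

$$E\{e^{-\omega}\mathrm V_\mu(Y)\}\le E\mu_Y(Y)\le E\{e^\omega\mathrm V_\mu(Y)\}.$$

**Proof.** For $0\le t\le1$, the density of $\mu_{tY}$ with respect to $\mu$ lies in $[e^{-\omega},e^\omega]$. Since $\mathrm V_\mu(g)=\inf_z\mu\{(g-z)^2\}$, the first claim holds for every $\mu_{tY}$. The second follows from $\mu_Y(Y)-\mu(Y)=\int_0^1\mathrm V_{\mu_{tY}}(Y)\,dt$ and $E\mu(Y)=0$. ■

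**Proof of Theorem 1.** Subtract a fixed $\ell_{\theta'}$ from all the log-densities, so that they are bounded. Each $X_i$ has oscillation at most $2B$.

Let $\mu=\pi_{-nR}$ and $F(g)=\log\mu(e^g)$. Then $\pi_n=\mu_S$ and $\Gamma_n(t)=EF(tS+nR/2)$. The functional $F$ is convex and increasing, and

$$F(g+g')-F(g)\ge\mu_g(g').$$

By Jensen's inequality, adding an independent centred function to the argument of $F$ cannot decrease its expectation. In particular, $EF\ge0$ at centred functions. Also $\Gamma_n$ is convex with a minimum at zero, so it is non-decreasing on $[0,\infty)$.

Put $W=S+qU$. Since $R\ge0$ and $\log\pi_n(e^x)\ge\pi_n(x)$,

$$\log\pi_n(w^q)\le F(W)-F(S)-q\pi_n(U)+qp\,\pi_n(R).$$

We have $E\pi_n(U)=0$ and $F(W)-F(S)\le\mu_W(qU)$. Moreover

$$\tfrac n2E\pi_n(R)\le E\{F(S+nR/2)-F(S)\}\le\Gamma_n(1).$$

It remains to bound $E\mu_W(qU)$. Let $X'$ be $X$ evaluated at a further independent observation, and put $v=E\mathrm V_{\mu_W}(X')$. For $i\le n$, Lemma 4 gives

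$$E\mu_W(X_i)\ge e^{-2B}E\mathrm V_{\mu_{W-X_i}}(X_i)=e^{-2B}E\mathrm V_{\mu_{W-X_i}}(X')\ge e^{-4B}v.$$

For $n<i\le n+p$, the same argument gives $E\mu_W(qX_i)\le q^2e^{4qB}v$. Therefore

$$E\mu_W(qU)\le q^2e^{4(q+1)B}\,\frac pn\,E\mu_W(S).$$

Finally, $E\mu_W(S)\le E\{F(W+S)-F(W)\}\le EF(2S+qU)$. By convexity, the last term is at most

$$\frac2{q+2}EF\{(q+2)S\}+\frac q{q+2}EF\{(q+2)U\}.$$

Since $p\le n$, $U$ has the law of a partial sum of $S$. The display is therefore at most $EF\{(q+2)S\}\le\Gamma_n(q+2)$. ■

### A.2 The geometry of analytic models

From now on, Conditions 1 and 2 hold and $p=O(n)$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. Put

$$\epsilon_n=n^{-\gamma},\qquad A_n=n\epsilon_n,\qquad\sigma_n=\epsilon_n^{\alpha/2}=A_n/\sqrt n,$$

$$\Lambda_t=S-nR+tx,\qquad Z(t)=\pi(e^{\Lambda_t}).$$

Thus $\pi_n(w^q)=Z(q)Z(0)^{q-1}/Z(1)^q$.

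**Lemma 5** *Let $\psi$ be an analytic map from an open subset of a Euclidean space into the centred functions of $L^2(P)$, and let $Q$ be a compact subset. There is a version of $\psi$, analytic for almost every $y$, such that*

$$\sup_Q|\psi|\in L^2(P),\qquad E\sup_{u\in Q}\Big|\sum_{i\le n}\psi(u)(y_i)\Big|^2\le Cn.$$

*The same bounds hold for its derivatives. The process $n^{-1/2}\sum_{i\le n}\psi(\cdot)(y_i)$ converges weakly in $C(Q)$ to a Gaussian process whose support contains $\langle\phi,\psi(\cdot)\rangle$ for every $\phi\in L^2(P)$.*

**Proof.** Cover $Q$ by finitely many cubes on which $\psi(u)=\sum_k\psi_k(u-u_0)^k$, with $\sum_k\|\psi_k\|\delta^{|k|}<\infty$ for some $\delta$ exceeding the half-width. The series converges absolutely for almost every $y$. The bounds follow by applying Minkowski's inequality term by term, since $\sum_{i\le n}\psi_k(y_i)$ has norm $\sqrt n\|\psi_k\|$. The bound on the gradient gives tightness. The functions $\langle\phi,\psi(\cdot)\rangle$ form the Cameron–Martin space of the limit, which lies in its support. ■

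We use resolution of singularities in the following form (Hironaka, 1964; Atiyah, 1970; Watanabe, 2009, Chapter 2). Take finitely many analytic functions, none identically zero, on a connected open set of $\mathbb R^D$, and a compact subset of that set. There are finitely many analytic maps $\varphi$ into the open set, defined near $[-3,3]^D$ and called charts, such that:

- the sets $\varphi([-1,1]^D)$ cover the compact subset;
- each $\varphi$ is injective where no coordinate vanishes;
- each given function composed with $\varphi$, and the Jacobian of $\varphi$, is a monomial times a nowhere vanishing analytic function.

Suppose that one of these compositions is $\|Y(u)\|^2$, with $Y$ analytic and $L^2(P)$-valued. Its monomial then has the form $u^{2b}$. An analytic map vanishing on $\{u_j=0\}$ is divisible by $u_j$. Repeated division gives

$$Y(u)=u^b\psi(u),\qquad\psi\text{ analytic},\quad c\le\|\psi(u)\|\le C.\tag{2}$$

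**Lemma 6** *There are $M\in L^2(P)$ and a random variable $\xi=\xi_n$ with $E\xi^2\le C$ such that, almost surely and for all $\theta,\theta'\in\Theta$,*

$$|X(\theta)-X(\theta')|\le Md,\quad|S(\theta)-S(\theta')|\le\xi\sqrt n\,d,\quad|U(\theta)-U(\theta')|\le\xi\sqrt p\,d,$$

*where $d=d(\theta,\theta')$. There are also finitely many functions $T_l=\langle\phi_l,X(\cdot)\rangle$, with $\|\phi_l\|=1$, such that*

$$d(\theta,\theta')\le2\max_l\{T_l(\theta)-T_l(\theta')\}.$$

**Proof.** Resolve $d^2$ on $O\times O$ and apply (2) to $X(\theta)-X(\theta')$. The first three bounds follow from Lemma 5 applied to $\psi$. Each normalized difference $\{X(\theta)-X(\theta')\}/d$ equals $\pm\psi(u)/\|\psi(u)\|$ in some chart, so these differences form a relatively compact set. Choose unit vectors $\phi_l$ such that each of them lies within distance one of some $\phi_l$. The corresponding inner product is at least $1/2$. ■

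We record some crude estimates. On $\{\xi\le n\}$, and for $0\le t\le2$, the function $\Lambda_t$ is $Cn^2$-Lipschitz on $\Theta$. By convexity, $\Theta$ contains a ball of radius $cn^{-2}$ on which $\Lambda_t\ge\max\Lambda_t-C$. Hence

$$\max\Lambda_t-C\log n\le\log Z(t)\le\max\Lambda_t.\tag{3}$$

Let $h$ be non-flat. By compactness there is $k_0$ such that, at each point of $\Theta$, some derivative of order between $1$ and $k_0$ has modulus at least $c$. By Taylor's formula and the equivalence of norms on polynomials, $h$ has variance at least $c\delta^{2k_0}$ on every ball in $\Theta$ of small radius $\delta$. Its variance under $\pi_{\Lambda_t}$ is therefore at least $n^{-C}$ on $\{\xi\le n\}$, for large $n$.

Put $\bar h=\{h-\pi_{n+p}(h)\}^2/\mathrm V_{\pi_{n+p}}(h)$. Then $\tau_{n,p}(h)=\pi_{n+p}(w\bar h)=\rho_{n,p}\,\pi_{\Lambda_2}(\bar h)$. With probability tending to one, it follows that

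$$\sup\bar h\le n^C,\qquad\tau_{n,p}(h)\ge n^{-C}\rho_{n,p}.\tag{4}$$

We next partition $\Theta$ into cells. If $J<\infty$, choose $\theta_1,\dots,\theta_J\in\Theta_0$ representing the optimal log-densities. Let $\Theta_k$ be the set of points whose nearest representative for $d$ is $\theta_k$, breaking ties by index. If $J=\infty$, use the single cell $\Theta_1=\Theta$, with any $\theta_1\in\Theta_0$. In both cases $\Theta_k$ is a neighbourhood of $\theta_k$ in $\Theta$.

Resolve simultaneously $R$, the $g_i$ and, when $J<\infty$, the functions $d(\cdot,\theta_k)^2$. Omit any that vanish identically. When $J<\infty$, neither $R$ nor $d(\cdot,\theta_k)$ is omitted, because $\Theta$ is connected and $X$ is not constant.

Compose the charts with all coordinate reflections, and keep those that map $(0,3]^K$ into $\Theta$. Each $g_i$ has constant sign on that orthant, so the discarded charts map it outside $\Theta$. The retained images of $(0,1]^K$ thus cover $\Theta$ up to a null set, and those of $[0,1]^K$ cover $\Theta$.

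We regard functions of $\theta$ as functions of $u$ in each chart. On $(0,3]^K$, the prior has density comparable to a monomial $u^\beta$. Unless $R\equiv0$, the function $R$ is $u^a$ times a nowhere vanishing analytic function.

Suppose $J<\infty$. In a chart with $a=0$, $R$ is bounded below. If $a\ne0$, then $\varphi(0)\in\Theta_0$, so $d(\varphi(0),\theta_k)=0$ for exactly one $k$. We say that the chart has *type* $k$. The distances to the other representatives are bounded below in this chart, and (2) gives

$$X=X(\theta_k)+u^b\psi(u),\qquad\sigma\asymp u^b.\tag{5}$$

Since $\sigma$ vanishes wherever $R$ does, $a_j>0$ implies $b_j\ge1$. Comparing monomials shows that

$$\alpha=\min\{1,\ \min 2b_j/a_j\},$$

where the inner minimum is over all charts and all $j$ with $a_j>0$. Thus $\alpha$ exists and is a positive rational number. When $J=\infty$, we use the convention $b=0$ and $\psi=X$.

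**Lemma 7** *Let $I_k(t)=\int_{\Theta_k}e^{-tR}d\pi$. For $\theta\in\Theta_k$ and $z\ge0$,*

$$z\sqrt n\,d(\theta,\theta_k)\le nR(\theta)/4+C(1+z^2)A_n.\tag{6}$$

*Moreover $I_k(t)\ge ct^{-K}$ for $t\ge1$, and $\log\{I_k(n/4)/I_k(2n)\}\le CA_n$.*

**Proof.** On $\Theta_k$ we have $d(\theta,\theta_k)\le CR^{\alpha/2}$, including when $\alpha=0$. With $s=R/\epsilon_n$, the left side of (6) is at most $CzA_ns^{\alpha/2}\le CzA_n(1+\sqrt s)$. Since $nR=A_ns$, this proves (6).

The lower bound on $I_k$ holds because $R$ is Lipschitz and vanishes at $\theta_k$. It implies the last claim when $\alpha<1$, since $A_n$ is then a positive power of $n$.

Let $\alpha=1$, and put $v(\epsilon)=\pi(\Theta_k\cap\{R\le\epsilon\})$. For small $\epsilon$, this set is, up to a null set, the union over charts of type $k$ of the images of $\{u\in(0,1]^K:R\le\epsilon\}$. For a small fixed $\kappa$, the map $u\mapsto\kappa u$ at least halves $R$ in each such chart. It multiplies the measure $u^\beta du$ by a constant. Hence $v(2\epsilon)\le Cv(\epsilon)$ for small $\epsilon$, and so for all $\epsilon>0$. Since $I_k(t)=\int_0^\infty v(s/t)e^{-s}ds$, we get $I_k(t)\le CI_k(2t)$. ■

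### A.3 Upper bounds

Fix a cell $\Theta_k$, and let $\nu=\pi_n(\cdot\,|\Theta_k)$ and $w_k=e^x/\nu(e^x)$. In Lemmas 8 and 9 we replace $X$ by $X-X(\theta_k)$, and $T_l$ by $T_l-T_l(\theta_k)$. This changes neither $\nu$ nor $w_k$.

**Lemma 8** *Let $T$ be one of the $T_l$. Uniformly over $|s|\le\sqrt n$,*

$$E\nu_{sT}(R)\le C\epsilon_n,\qquad E\mathrm V_{\nu_{sT}}(T)\le C\epsilon_n.$$

**Proof.** Write $\bar\nu=\nu_{sT}$. By Lemma 6 and (6), on $\Theta_k$,

$$|S|+|sT|\le nR/4+\zeta,\qquad\zeta=C(1+\xi^2)A_n.$$

Therefore

$$\tfrac n2\bar\nu(R)\le\log\bar\nu(e^{nR/2})\le2\zeta+\log\{I_k(n/4)/I_k(5n/4)\}.$$

Lemma 7 now gives the first claim. It follows also that $E\bar\nu(S)\le CA_n$.

Choose $M_0$ such that $P(M^21_{M>M_0})\le1/2$ and $P(M\le M_0)\ge1/2$. The oscillation of $X_i$ is at most $CM(y_i)$, and Lemma 6 gives

$$P\big[e^{-CM}\{X(\theta)-X(\theta')\}^2\big]\ge c\,d(\theta,\theta')^2\ge c\,\{T(\theta)-T(\theta')\}^2.$$

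For $i\le n$, the measure $\nu^i=\bar\nu_{-X_i}$ is independent of $y_i$. Apply Lemma 4, writing a variance as half the mean squared difference of two independent draws. This gives

$$E\bar\nu(X_i)\ge cE\mathrm V_{\nu^i}(T)\ge c'E\{1_{M(y_i)\le M_0}\mathrm V_{\bar\nu}(T)\}.$$

Now sum over $i\le n$. At least $n/4$ of the indicators equal one, except with probability at most $e^{-n/8}$. Since $T$ is bounded, $nE\mathrm V_{\bar\nu}(T)\le CA_n+Cne^{-n/8}$. ■

**Lemma 9** *If $q=q_n\ge2$ and $q^2p=o(n)$, then $\log\nu(w_k^q)=O_P(1+q^2p\epsilon_n)$. If $\alpha=1$, then $E\log\sup_{\Theta_k}w_k\le C$ for all $p=O(n)$.*

**Proof.** By Jensen's inequality and $R\ge0$,

$$\log\nu(w_k^q)\le\log\iint e^{q\{U(\theta)-U(\theta')\}}\nu(d\theta)\nu(d\theta')+qp\,\nu(R).$$

The last term is $O_P(qp\epsilon_n)$ by Lemma 8. Fix $L$ and put $\lambda=2Lq\sqrt p$, which is eventually at most $\sqrt n$. On $\{\xi\le L\}$, Lemma 6 bounds the double integral by $\sum_l\nu(e^{\lambda T_l})\nu(e^{-\lambda T_l})$. For each $l$,

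$$\log\{\nu(e^{\lambda T_l})\nu(e^{-\lambda T_l})\}=\int_{-\lambda}^\lambda(\lambda-|s|)\mathrm V_{\nu_{sT_l}}(T_l)\,ds.$$

This is non-negative, and its expectation is at most $C\lambda^2\epsilon_n$. Since $\mathrm{pr}(\xi>L)\le C/L^2$, the first claim follows.

If $\alpha=1$, then $|U|\le C\xi(pR)^{1/2}\le pR+C\xi^2$ on $\Theta_k$. Hence

$$\log\sup w_k\le\sup x-\nu(x)\le C\xi^2+2p\,\nu(R),$$

and Lemma 8 applies with $\epsilon_n=1/n$. ■

Let $Z_k(t)$ be the contribution of $\Theta_k$ to $Z(t)$.

**Lemma 10** *Suppose that $2\le q\le2+\log n$ and $q^2p=o(n)$. With probability tending to one, there is a cell $k^*$ such that*

$$Z_k(t)\le e^{-n^{1/3}}Z_{k^*}(t)\qquad(k\ne k^*,\ 0\le t\le q).$$

*Consequently $\log\pi_n(w^q)=O_P(1+q^2p\epsilon_n)$.*

**Proof.** For the first claim we may assume $2\le J<\infty$. Then $\alpha>0$ and $A_n=o(\sqrt n)$. We have $q\sup|U|=o_P(\sqrt n)$, and $qp\le n$ for large $n$. Lemmas 6 and 7 therefore give

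$$\log Z_k(t)=S(\theta_k)+o_P(\sqrt n),$$

uniformly over $0\le t\le q$. For $k\ne k'$, the difference $n^{-1/2}\{S(\theta_k)-S(\theta_{k'})\}$ has a non-degenerate normal limit. The claim follows with $k^*$ maximizing $S(\theta_k)$.

On this event, for large $n$,

$$\pi_n(w^q)\le2Z_{k^*}(q)Z_{k^*}(0)^{q-1}/Z_{k^*}(1)^q.$$

Lemma 9 applies to each of the finitely many cells, which proves the second claim. ■

### A.4 Lower bounds

**Lemma 11** *If $2\le J\le\infty$ and $p/n\to r>0$, then $\mathrm{pr}(\log\rho_{n,p}\ge c\sqrt n)\ge c$ for large $n$.*

**Proof.** Put $m(g)=\max_{\Theta_0}g$, and let $t\in\{0,1,2\}$. With probability tending to one, points with $R\ge n^{-1/4}$ do not maximize $\Lambda_t$. The other points are within distance $o(1)$ of $\Theta_0$. By Lemma 6 and (3),

$$\log Z(t)=m(S+tU)+o_P(\sqrt n).$$

Hence $n^{-1/2}\log\rho_{n,p}$ converges in law to

$$m(G+2\sqrt r\,G')-2m(G+\sqrt r\,G')+m(G),$$

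where $G$ and $G'$ are independent copies of the Gaussian limit in Lemma 5 for $\psi=X$.

Since $J\ge2$, some $g=\langle\phi,X(\cdot)\rangle$ is non-constant on $\Theta_0$. The pair $(g,-g/\sqrt r)$ lies in the support of $(G,G')$. At this pair the displayed continuous functional equals $m(g)+m(-g)>0$. The limit is thus positive with positive probability. ■

Write $D_j=u_j\,\partial/\partial u_j$. For a chart $\varphi$, a coordinate $j$ and a constant $L$, define

$$\mathcal E_{\varphi,j}=\{u\in(0,1]^K:\ R\le L\epsilon_n,\ \|D_jX\|\ge\sigma_n/L\}.$$

**Lemma 12** *Suppose that $\alpha<1$, and that $J=1$ or Condition 3 holds. There are $L,c>0$ such that, for each large $n$, some pair $(\varphi,j)$ satisfies $E\pi_{n+p}\{\varphi(\mathcal E_{\varphi,j})\}\ge c$.*

**Proof.** There are finitely many pairs. It suffices to show that the union of the sets $\varphi(\mathcal E_{\varphi,j})$ has posterior mass at least $1/2$ with probability at least $c$. Put $N=n+p$.

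*Case $0<\alpha<1$.* Choose a chart, of type $k$ say, and a coordinate $j$ with $2b_j=\alpha a_j>0$. Let $\theta^{(n)}$ be the image of the point with $u_j=\epsilon_n^{1/a_j}$ and all other coordinates equal to one. By (5), there is $\psi_0\ne0$ such that

$$R(\theta^{(n)})\le C\epsilon_n,\qquad X(\theta^{(n)})-X(\theta_k)=\sigma_n\{\psi_0+o(1)\}\quad\text{in }L^2(P).$$

Since $\epsilon_n=o(\sigma_n)$, the second relation also holds for $\ell_{\theta^{(n)}}-\ell_{\theta_k}$.

If $J\ge2$, take $\phi$ from Condition 3 at $\theta_k$. Then $\langle\phi,\psi_0\rangle=0$, and $\langle\phi,X(\theta_k)-X(\theta_{k'})\rangle>0$ for $k'\ne k$. If $J=1$, take $\phi=0$. A suitable combination of $\psi_0$ and $\phi$ therefore has an arbitrarily large inner product with $\psi_0$, and a positive one with each $X(\theta_k)-X(\theta_{k'})$.

These inner products form a point in the support of the joint normal limit of $N^{-1/2}\sum_{i\le N}\psi_0(y_i)$ and the differences $N^{-1/2}\{\Lambda_1(\theta_k)-\Lambda_1(\theta_{k'})\}$. Recall that $\sigma_n\sqrt N\ge A_n$ and $NR(\theta^{(n)})\le CA_n$. For a large constant $L_0$, the following event thus has probability at least $c$:

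$$\Lambda_1(\theta_k)=\max_{k'}\Lambda_1(\theta_{k'}),\qquad\Lambda_1(\theta^{(n)})\ge\Lambda_1(\theta_k)+3A_n,\qquad\xi\le L_0.$$

On this event, every $\theta$ satisfies

$$\Lambda_1(\theta)\le\Lambda_1(\theta_k)+CL_0\sqrt n\,\sigma(\theta)-nR(\theta).$$

For large $L$, by (6), the right side is at most $\Lambda_1(\theta_k)+A_n$ unless $\sigma\ge\sigma_n/L$ and $R\le L\epsilon_n$. By (3), the set where these two inequalities hold has posterior mass at least $1-n^Ce^{-2A_n}$.

Consider a point of this set in any chart. For large $n$ the chart has $a\ne0$, and $u^a\le C\epsilon_n$. So some $j$ with $a_j>0$ has $u_j=o(1)$, uniformly over such points. Since $b_j\ge1$,

$$\|D_jX\|=u^b\|b_j\psi+D_j\psi\|\ge cu^b\ge c'\sigma_n/L.$$

Enlarging $L$ completes this case.

*Case $\alpha=0$.* By Lemma 6, some $T=T_l$ takes infinitely many values on $\Theta_0$. Suppose that $u\in[0,1]^K$ satisfies $D_jT=0$ for all $j$. Then $u$ is a critical point of the restriction of $T$ to the smallest coordinate subspace containing $u$. An analytic function has finitely many critical values on a compact set (Souček and Souček, 1972). So $T$ takes finitely many values at such points, over all charts.

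Choose $\theta^*\in\Theta_0$ with $T(\theta^*)$ outside this finite set. By compactness there is $\delta>0$ such that, on $[0,1]^K$ in every chart,

$$|T-T(\theta^*)|\le\delta\quad\Longrightarrow\quad\max_j\|D_jX\|\ge\max_j|D_jT|\ge\delta.$$

Take $\phi$ from Condition 3 at $\theta^*$, and put $g=\langle\phi,X(\cdot)\rangle$. On $\Theta_0$ we have $g(\theta^*)-g=\Delta$. By compactness again, there is $\eta>0$ such that $g\le g(\theta^*)-3\eta$ wherever $R\le\eta$ and $|T-T(\theta^*)|\ge\delta$.

By Lemma 5, the event $\sup|N^{-1/2}(S+U)-g|<\eta$ has probability at least $c$ for large $n$. On it, for large $L$ and $n$, we have $\Lambda_1\le\Lambda_1(\theta^*)-\eta\sqrt N$ unless $R\le Ln^{-1/2}$ and $|T-T(\theta^*)|<\delta$. Since $\epsilon_n=n^{-1/2}$ and $\sigma_n=1$, the claim follows from (3). ■

**Lemma 13** *Under the assumptions of Lemma 12, $\mathrm{pr}(\log\rho_{n,p}\ge cp\epsilon_n-C)\ge c$ for large $n$.*

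**Proof.** Since $\rho_{n,p}\ge1$, we may assume $p\ge n^\gamma$. Take $\varphi$, $j$ and $\mathcal E=\mathcal E_{\varphi,j}$ from Lemma 12. On $\mathcal E$ we have $u^b\le C\sigma_n$. Each $D_j^iX$, $i=1,2$, is $u^b$ times a centred analytic map.

We first show that the log-likelihood of the batch has a large slope on a substantial part of $\mathcal E$. Let $m=\min(n,p)$, so that $m\ge cp$, and put

$$\delta_i(u)=D_jX_{n+i}(u)-D_jX_i(u),\qquad i\le m.$$

The uniform law of large numbers applies to $\delta_i^2/u^{2b}$, which is continuous in $u$ and has an integrable envelope by Lemma 5. Thus $m^{-1}\sum_i\delta_i^2=2\|D_jX\|^2+o_P(\sigma_n^2)$ uniformly on $\mathcal E$. With probability tending to one,

$$\sum_{i\le m}\delta_i(u)^2\ge m\sigma_n^2/L^2\qquad\text{for all }u\in\mathcal E.\tag{7}$$

Given the data, draw $\vartheta$ from $\pi_{n+p}$. With probability at least $c$, (7) holds and $\vartheta=\varphi(u)$ for some $u\in\mathcal E$. Now exchange $y_i$ and $y_{n+i}$ with probability $1/2$, independently for each $i\le m$. This preserves the joint law of the data and $\vartheta$, and it preserves (7). It turns $D_jx(u)$ into

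$$z+\tfrac12\sum_{i\le m}\varepsilon_i\delta_i(u),$$

where the $\varepsilon_i$ are independent signs and $z$ does not depend on them. By the Paley–Zygmund inequality and symmetry, this expression has modulus at least $(\sum_i\delta_i^2)^{1/2}/4$ with conditional probability at least $3/32$.

Hence there are $c_1>0$ and a choice of sign for which the random set

$$\mathcal E'=\{u\in\mathcal E:\ \pm D_jx(u)\ge c_1\sqrt p\,\sigma_n\}$$

satisfies $E\pi_{n+p}\{\varphi(\mathcal E')\}\ge c$. After reducing $c$, the event $\pi_{n+p}\{\varphi(\mathcal E')\}\ge c$ has probability at least $c$.

We now move along this slope. Let $u[s]$ denote $u$ with its $j$th coordinate multiplied by $e^s$. For $u\in\mathcal E$ and $|s|\le1$, this point lies in $(0,3]^K$, and differentiation in $s$ is the operator $D_j$. At these points $|D_j^2R|\le C\epsilon_n$. By Lemma 5, $|D_j^2S|+|D_j^2U|=O_P(\sqrt n\sigma_n)$ uniformly over them.

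We may therefore intersect the previous event with one on which $|D_j^2\Lambda_0|$ and $|D_j^2\Lambda_2|$ are at most $C_1A_n$ at all these points. For large $C_1$, the probability remains bounded below. Taylor's formula then gives

$$\Lambda_2(u[s])+\Lambda_0(u[-s])\ge2\Lambda_1(u)+2sD_jx(u)-C_1s^2A_n.$$

Take $s=\pm\kappa(p/n)^{1/2}$, with the sign chosen above. Here $\kappa\le c_1/C_1$ is a constant small enough that $|s|\le1$. Since $\sigma_n/\sqrt n=A_n/n=\epsilon_n$, the right side is at least $2\Lambda_1(u)+\kappa c_1p\epsilon_n$ on $\mathcal E'$.

The maps $u\mapsto u[\pm s]$ change the measure $u^\beta du$ by bounded factors, and $\varphi$ is injective on $(0,3]^K$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}Z(2)Z(0)&\ge c\int_{\mathcal E'}e^{\Lambda_2(u[s])}u^\beta du\int_{\mathcal E'}e^{\Lambda_0(u[-s])}u^\beta du\\&\ge c\,e^{\kappa c_1p\epsilon_n}\Big(\int_{\mathcal E'}e^{\Lambda_1(u)}u^\beta du\Big)^2\\&\ge c'e^{\kappa c_1p\epsilon_n}Z(1)^2\,\pi_{n+p}\{\varphi(\mathcal E')\}^2.\end{aligned}$$

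Dividing by $Z(1)^2$ proves the lemma. ■

### A.5 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** The bound in (i) is the second part of Lemma 9, with a single cell.

Suppose that the model is correctly specified at $\theta_0\in\Theta$, and put $f=\ell_\theta-\ell_{\theta_0}$. Since $P(e^f)\le1$,

$$R=-P(f)\ge P(e^f-1-f)\ge\tfrac13P(f^21_{|f|\le1}).$$

The first inequality shows that $R=0$ only if $f=0$, so $J=1$. By Lemma 6, $|f|\le(M+1)\|f\|$. Hence $P(f^21_{|f|>1})\le\|f\|^2/2$ when $\|f\|$ is small, and then $R\ge\|f\|^2/6\ge\sigma^2/6$. Elsewhere $R$ is bounded below by compactness. Thus $\alpha=1$.

For (ii), apply Lemma 11 if $J\ge2$, and Lemma 13 if $J=1$ and $\alpha<1$. Then use (4). Condition 3 is needed in neither case. ■

**Proof of Theorem 3.** (i) If $p\ne o(n)$, apply Theorem 2(ii) along a subsequence on which $p/n$ has a positive limit.

If $p=o(n)$, Lemma 10 with $q=2$ gives $\rho_{n,p}=O_P(1)$. On $\Theta_{k^*}$ we have $w/w_{k^*}\le Z(0)/Z_{k^*}(0)$, which is at most $2$ with probability tending to one. For every $k$, $\pi_{n+p}(w1_{\Theta_k})=\rho_{n,p}Z_k(2)/Z(2)$. By (4), with probability tending to one,

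$$\tau_{n,p}(h)\le2\sup_{\Theta_{k^*}}w_{k^*}+Jn^Ce^{-n^{1/3}}\rho_{n,p}.$$

This is $O_P(1)$ by Lemma 9.

(ii) The first claim is Lemma 10 with $q=2$. For the second, take $q=2+\log n$. Then $q^2p=O(n^\gamma\log n)=o(n)$. Since $\bar h\,\pi_{n+p}$ is a probability measure, Jensen's inequality and (4) give, with probability tending to one,

$$\tau_{n,p}(h)^{q-1}\le\pi_{n+p}(w^{q-1}\bar h)\le n^C\pi_n(w^q).$$

By Lemma 10, the logarithm of the right side is $O_P(\log n)$. Hence $\tau_{n,p}(h)=O_P(1)$.

(iii) The inequality is Lemma 13. Together with (ii), it gives the criterion for $\rho_{n,p}$. Together with (4), it gives the claim about $\tau_{n,p}(h)$. ■
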